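# Sparse and Low-Rank LASSO Separate at the Sharp Restricted Isometry Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector and matrix LASSO are known to share a sharp restricted isometry threshold $\delta_{\rm sharp}$, and their known error bounds coincide below it. We show that their worst-case errors differ by an unbounded factor. Fix a target size $r_\star$ and an RIP order $k>4r_\star/3$. The noiseless worst-case error of the convex vector LASSO is exactly $\sqrt{r_\star}\lambda/(1-\delta)$, which stays bounded up to the threshold. That of the matrix LASSO has order $\sqrt{r_\star}\lambda/(\delta_{\rm sharp}-\delta)$, already at rank one. The lower bound uses an explicit lift, which turns any sparsity-restricted LASSO into a rank-restricted LASSO with the same RIP constants and the same optimal value at every search rank. The lift also shows that recovery fails at $\delta_{\rm sharp}$ for every finite rank, which removes the additive $1/r_\star$ from the known counterexamples.

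## I. Introduction

Suppose that a real matrix $X_\star$ of rank at most $r_\star$ is observed through $b=\mathcal A(X_\star)+\xi$. Given a search rank $r\ge r_\star$, the rank-restricted matrix LASSO solves
$$
\min_{\operatorname{rank}X\le r}\ \Phi(X):=\tfrac12\|\mathcal A(X)-b\|_2^2+\lambda\|X\|_{\rm nuc}.\tag{1}
$$
For an $r_\star$-sparse vector observed through $y=Ax_\star+\xi$, the corresponding problem is
$$
\min_{\|x\|_0\le r}\ \phi(x):=\tfrac12\|Ax-y\|_2^2+\lambda\|x\|_1.\tag{2}
$$
We allow $r=\infty$, which gives the usual convex estimators. We write $\mathcal A\in{\rm RIP}(\delta,k)$ if $\big|\|\mathcal A(E)\|_2^2-\|E\|_F^2\big|\le\delta\|E\|_F^2$ whenever $\operatorname{rank}E\le k$. The same property on $k$-sparse vectors is written $A\in{\rm rip}(\delta,k)$.

Zhang [1] recently found the sharp RIP threshold for both estimators. For $t:=k/r_\star\ge4/3$, set
$$
\delta_{\rm sharp}:=\sqrt{\frac{t-1}{t}},\qquad
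\rho:=\frac{\delta}{\sqrt{(1-\delta^2)(t-1)}},\qquad
\tau:=\frac{2}{(1-\delta)\sqrt{1+\delta}}.
$$
Then $\delta<\delta_{\rm sharp}$ is equivalent to $\rho<1$. Assume this, together with the calibration
$$
\|\mathcal A^*(\xi)\|_{\rm op}\le\eta\lambda\quad\big(\text{respectively }\|A^T\xi\|_\infty\le\eta\lambda\big),\qquad 0\le\eta\le\frac{1-\rho}{2(1+\rho)}.\tag{3}
$$
By [1], every global minimizer of (1) or (2) then lies within $16\tau^2(1-\rho)^{-2}\sqrt{r_\star}\lambda$ of the ground truth. One proof covers both problems, and one constant diverges as $\delta\uparrow\delta_{\rm sharp}$. This leads to the following question.

> *As the RIP constant approaches the threshold, do the two estimators really lose accuracy, and do they lose it in the same way?*

We show that only the matrix estimator loses accuracy without bound.

**Definition 1 (Error constants).** Fix $r_\star,k,r,\delta,\eta$. Let $C_{\rm mat}$ be the supremum of $\|X-X_\star\|_F/(\sqrt{r_\star}\lambda)$ over all global minimizers $X$ of all instances of (1), in any dimension, with $\mathcal A\in{\rm RIP}(\delta,k)$, $\operatorname{rank}X_\star\le r_\star$, $\lambda>0$, and noise obeying (3). Define $C_{\rm vec}$ in the same way from (2).

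**Theorem 2 (Separation).** *Fix integers $r_\star\ge1$ and $k>4r_\star/3$, and a search size $3k\le r\le\infty$. Let $1/2\le\delta<\delta_{\rm sharp}$, and let $\eta$ be as in (3).*

- *(Vector)* $\ \displaystyle C_{\rm vec}=\frac{1+\eta}{1-\delta}$.
- *(Matrix)* $\ \displaystyle \frac{1}{200(1-\rho)}\le C_{\rm mat}\le\frac{4\tau^2}{1-\rho}$.

**Remark 3 (Rate).** We have $1-\rho^2=(\delta_{\rm sharp}^2-\delta^2)/[\delta_{\rm sharp}^2(1-\delta^2)]$. Hence $C_{\rm mat}$ equals $(\delta_{\rm sharp}-\delta)^{-1}$ up to factors depending only on $t$. The exponent two in [1] can therefore be replaced by one for matrices and zero for vectors, and these exponents are optimal. For example, when $k=2r_\star$ and $\eta=0$, we have $C_{\rm vec}<2+\sqrt2$ throughout, while $C_{\rm mat}\to\infty$ as $\delta\uparrow1/\sqrt2$.

**Remark 4 (Scope).** The divergent instances are noiseless, with a positive semidefinite ground truth and a unique minimizer. For $(k,r_\star)=(2,1)$ they have size $4\times4$. The matrix upper bound holds at every $r\ge r_\star$. We do not determine the exact value of $C_{\rm mat}$, or the error constants for $t\le4/3$.

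### A. Every vector LASSO is a matrix LASSO

Our counterexamples are designed as vector sensing matrices and then converted into matrix operators. The conversion must preserve the RIP constant exactly. For $A\in\mathbb R^{m\times d}$ with columns $a_1,\dots,a_d$, define its *lift* on $\mathbb R^{d\times d}$ by
$$
\mathcal A(X):=\Big(A\operatorname{diag}X,\ \ \big[\|a_i-a_j\|_2\tfrac{X_{ij}+X_{ji}}2\big]_{i<j},\ \ \big[\|a_i+a_j\|_2\tfrac{X_{ij}-X_{ji}}2\big]_{i<j}\Big).\tag{4}
$$

**Theorem 5 (Lift).** *Let $A$ and $y$ be arbitrary. Let $\mathcal A$ be the lift of $A$, let $b=(y,0,0)$, and let $\lambda\ge0$ and $r\ge1$.*

- *(RIP) For every $k\ge2$ and $\delta\ge0$, we have $\mathcal A\in{\rm RIP}(\delta,k)$ if and only if $A\in{\rm rip}(\delta,k)$.*
- *(Global minima) Problems (1) and (2) have the same optimal value. If $x$ solves (2), then $\operatorname{Diag}x$ solves (1). The diagonal of any solution of (1) is a convex combination of solutions of (2).*
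- *(Critical points) Let $\|x\|_0=r$. Let $L,R$ have columns $\operatorname{sign}(x_i)\sqrt{|x_i|}\,e_i$ and $\sqrt{|x_i|}\,e_i$, for $i\in\operatorname{supp}x$. Then $(L,R)$ is a second-order critical point of*
$$\tfrac12\|\mathcal A(LR^T)-b\|_2^2+\tfrac\lambda2\big(\|L\|_F^2+\|R\|_F^2\big)$$
*if and only if $x$ minimizes $\phi$ on its support and no swap $x-x_ie_i\pm x_ie_j$ with $j\notin\operatorname{supp}x$ lowers $\phi$.*

Since $\mathcal A^*(\xi,0,0)=\operatorname{Diag}(A^T\xi)$, the theorem gives $C_{\rm mat}\ge C_{\rm vec}$ at every search size. The divergence in Theorem 2 arises when a lifted operator is applied to a nondiagonal ground truth.

### B. The threshold at finite rank

The necessity theorem of [1] assumes $\delta\ge\delta_{\rm sharp}+1/r_\star$. For $k=2r_\star$ and $r_\star\le3$, this excludes every $\delta<1$. Our construction closes the gap.

**Theorem 6 (Failure at the threshold).** *Fix integers $r_\star\ge1$ and $k\ge4r_\star/3$, and let $\delta>\delta_{\rm sharp}$. There is a noiseless instance with $\operatorname{rank}X_\star=r_\star$ and $\mathcal A\in{\rm RIP}(\delta,k)$ such that, for all $\lambda>0$ and $r\ge3(k-r_\star)$, every solution $X$ of (1) satisfies*
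$$\|X-X_\star\|_F\ge\|X_\star\|_F .$$
*For $\delta=\delta_{\rm sharp}$, the same holds for at least one solution. Both statements also hold for (2).*

The search rank needed here is at most $3/2$ times that needed in [1].

### C. Organization

Section II discusses earlier work. Section III gives the upper bounds. Section IV derives Theorem 5 from a rounding statement, Proposition 10. Section V builds the counterexamples and completes Theorems 2 and 6. Proposition 10 is proved in Section VI.

### Notation

The vector $\operatorname{diag}X$ is the diagonal of $X$, and $\operatorname{Diag}x$ is the diagonal matrix built from $x$. The standard basis vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. In proofs we abbreviate $s:=r_\star$ and $\ell:=k-r_\star$, so that $\rho^2=\delta^2s/[(1-\delta^2)\ell]$.

## II. Prior work & Obstructions

For constrained recovery, the threshold $\delta_{\rm sharp}$ is due to Cai and Zhang [2], following the counterexamples of Davies and Gribonval [3] at $t=2$. Zhang and Li [4] settled the range $t<4/3$. Wang, Zhang, and Wang [5] reached the high-order threshold for the penalized estimator, and Zhang [1] obtained both ranges with the optimal dependence on the noise. McRae and Zhang [6] study the factored landscape. To our knowledge, no earlier result identifies how the LASSO error behaves as $\delta\uparrow\delta_{\rm sharp}$.

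### A. Why the singular-value reduction cannot separate the two problems

Oymak, Mohan, Fazel, and Hassibi [7] showed that vector recovery guarantees pass to matrices without loss, by restricting $\mathcal A$ to the singular directions of the error. Their theorem concerns bounds that hold for every feasible point whose norm is at most that of the ground truth. Similarly, the proof in [1] uses optimality only through $\Phi(X)\le\Phi(X_\star)$. Such comparisons survive the restriction, so they yield identical bounds for the two problems.

The full optimality conditions do not survive it. In (2), each wrongly selected coordinate has residual correlation exactly $\pm\lambda$. Counting these coordinates is a standard way to bound the support of the LASSO [8], [9], and McRae [10] gives a rank bound under a much smaller RIP constant. In (1), however, the residual correlation need not be diagonal in the singular basis of the error. Our lower bound exploits this freedom.

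### B. Why the known counterexamples do not suffice

The counterexamples in [1] and [2] take $\mathcal A^*\mathcal A$ to be a multiple of the identity minus a rank-one term. This makes the matrix RIP constant easy to compute. For $t>4/3$, the optimal block size is generally not an integer, and rounding it causes the additive loss in $\delta$.

One can search a larger family of vector designs, but each must then be extended to matrices. The classical diagonal embedding [11] ignores the off-diagonal entries and therefore has no matrix RIP. Measuring those entries directly can nearly double the constant.

**Example 7.** Let $k$ divide $d$, and let $A^TA=(1-\delta)I+\frac{2\delta}k\mathbf 1\mathbf 1^T$. Then $A\in{\rm rip}(\delta,k)$. For a rank-$k$ orthogonal projector $X$ with constant diagonal,
$$
\|A\operatorname{diag}X\|_2^2+\sum_{i\ne j}X_{ij}^2=\big[1+(2-k/d)\delta\big]\|X\|_F^2 .
$$

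The weights in (4) remove this loss.

## III. LASSO error bounds

Throughout this section, $t\ge4/3$, $0\le\delta<\delta_{\rm sharp}$, $\lambda>0$, and (3) holds. In particular,
$$
\eta\le\tfrac12,\qquad (1-\eta)-\rho(1+\eta)\ge\tfrac12(1-\rho)>0.\tag{5}
$$

The vector bound follows the support-counting approach of Zhang and Huang [8], with the Kantorovich inequality supplying the constant.

**Theorem 8.** *If $A\in{\rm rip}(\delta,k)$ and $r\ge k$, then (2) has a unique solution $\hat x$, and*
$$\|\hat x-x_\star\|_2\le\frac{1+\eta}{1-\delta}\sqrt{r_\star}\,\lambda .$$
*Equality is attained by some instance.*

*Proof.* Let $\Omega=\operatorname{supp}x_\star$. Let $\hat x$ minimize $\phi$ among vectors with at most $\ell$ nonzero entries outside $\Omega$. Put $h=x_\star-\hat x$ and
$$c=A^T(y-A\hat x)=A^TAh+A^T\xi.$$
Optimality gives $|c_j|\le\lambda$ on $\Omega$ and $c_j=\lambda\operatorname{sign}\hat x_j$ on $\operatorname{supp}\hat x$.

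Let $J_0=\{j\notin\Omega:|c_j|\ge\lambda\}$. Choose $J$ with $\operatorname{supp}\hat x\setminus\Omega\subseteq J\subseteq J_0$ and $|J|=\min\{|J_0|,\ell\}$. The set $K=\Omega\cup J$ supports $h$ and has at most $k$ elements. Let $u$ equal $A^TAh$ on $K$ and zero elsewhere. On $\Omega$ we have $|u_j|\le(1+\eta)\lambda$. On $J$ we have $|u_j|\ge(1-\eta)\lambda$ and $h_ju_j\le0$. Therefore
$$
(1-\delta)\|h\|_2^2\le\langle h,u\rangle\le\|h\|_2\|u_\Omega\|_2,\tag{6}
$$
which gives the claimed bound on $\|h\|_2$.

It remains to identify $\hat x$ as the solution of (2). RIP on $K$ gives $\|u-h\|_2\le\delta\|h\|_2$, so
$$
2\langle h,u\rangle\ge\|u\|_2^2+(1-\delta^2)\|h\|_2^2\ge2\sqrt{1-\delta^2}\,\|u\|_2\|h\|_2 .
$$
With (6), this yields $(1-\delta^2)\|u_J\|_2^2\le\delta^2\|u_\Omega\|_2^2$, which also holds when $h=0$. By (5),
$$
|J|\le\ell\rho^2\Big(\frac{1+\eta}{1-\eta}\Big)^2<\ell .
$$
Thus $J=J_0$, and any single coordinate of $\hat x$ can be varied without violating the auxiliary constraint. It follows that $\|c\|_\infty\le\lambda$, so $\hat x$ minimizes $\phi$ over all vectors.

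By strict convexity of the squared loss in $Ax$, all such minimizers have the same fit and the same $c$. They are therefore supported in $K$, where $A$ is injective. Hence $\hat x$ is unique, and it is feasible for (2).

For equality, take $A=\sqrt{1-\delta}\,I_s$, $A^T\xi=-\eta\lambda\mathbf 1$, and $x_\star$ a large positive multiple of $\mathbf 1$. ∎

The matrix bound uses the same two inequalities as [1]. We save a factor $1-\rho$ by keeping the prediction error and the tail together.

**Theorem 9.** *If $\mathcal A\in{\rm RIP}(\delta,k)$ and $r\ge r_\star$, then every solution $X$ of (1) satisfies*
$$
\|\mathcal A(X-X_\star)\|_2\le3\tau\sqrt{r_\star}\,\lambda,\qquad\|X-X_\star\|_F\le\frac{4\tau^2}{1-\rho}\sqrt{r_\star}\,\lambda .
$$

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $E=X-X_\star$, and set
$$
\mathsf H=\frac{(\sum_{i\le s}\sigma_i^2)^{1/2}}{\sqrt s\,\lambda},\qquad
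\mathsf T=\frac{\sum_{i>s}\sigma_i}{s\lambda},\qquad
\mathsf R=\frac{\|\mathcal A(E)\|_2}{\sqrt s\,\lambda}.
$$
The head–tail estimate of [5, Lem. 2], reproved in [1, Sec. V-A], states that every matrix $E$ satisfies
$$\mathsf H\le\rho\mathsf T+\tau\mathsf R.\tag{7}$$
Mirsky's inequality gives $\|X\|_{\rm nuc}-\|X_\star\|_{\rm nuc}\ge\sum_{i>s}\sigma_i-\sum_{i\le s}\sigma_i$. Combining it with $\Phi(X)\le\Phi(X_\star)$ and (3), as in [1, Sec. III-B], gives
$$\tfrac12\mathsf R^2+(1-\eta)\mathsf T\le(1+\eta)\mathsf H.$$
Substituting (7) and using (5), we obtain
$$\mathsf R^2+(1-\rho)\mathsf T\le3\tau\mathsf R.$$
Hence $\mathsf R\le3\tau$ and $(1-\rho)\mathsf T\le9\tau^2/4$. Then (7) gives $(1-\rho)\mathsf H\le3\tau^2$. Finally, $\sigma_i\le\lambda\mathsf H$ for $i>s$, so
$$
\frac{\|E\|_F^2}{s\lambda^2}\le\mathsf H^2+\mathsf H\mathsf T\le\frac{16\tau^4}{(1-\rho)^2}.\qquad∎
$$

## IV. Guarantees for the lift

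For $X\in\mathbb R^{d\times d}$ with $x=\operatorname{diag}X$, define
$$
\Gamma(X):=xx^T+\sum_{i<j}\sum_{\pm}\Big(\frac{X_{ij}\pm X_{ji}}2\Big)^2(e_i\mp e_j)(e_i\mp e_j)^T .
$$
Directly from (4),
$$
\|\mathcal A(X)\|_2^2=\langle A^TA,\Gamma(X)\rangle,\qquad\|X\|_F^2=\operatorname{tr}\Gamma(X).\tag{8}
$$
The entries of $\Gamma(X)$ are
$$
\Gamma_{ij}=X_{ii}X_{jj}-X_{ij}X_{ji}\quad(i\ne j),\qquad\Gamma_{ii}=\tfrac12\sum_j(X_{ij}^2+X_{ji}^2).\tag{9}
$$
Let $\mathcal D$ be the convex cone generated by the matrices $(e_i\pm e_j)(e_i\pm e_j)^T$ with $i<j$. The next proposition says that $\Gamma(X)$ is, up to a term in $\mathcal D$, the second moment of a random sparse vector.

**Proposition 10 (Rounding rank to sparsity).** *If $\operatorname{rank}X\le k$, then there is a random vector $z$ with finitely many values such that*
$$
\mathbb Ez=\operatorname{diag}X,\qquad\Gamma(X)-\mathbb E[zz^T]\in\mathcal D,
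$$
*and every value satisfies $\|z\|_0\le k$ and $\|z\|_1=\|\operatorname{diag}X\|_1$.*

*Proof of Theorem 5.* **RIP.** Restriction to diagonal matrices gives one direction. Conversely, let $A\in{\rm rip}(\delta,k)$, and let $Q$ be either $A^TA-(1-\delta)I$ or $(1+\delta)I-A^TA$. The form $Q$ is nonnegative on $k$-sparse vectors. These include $e_i\pm e_j$, because $k\ge2$. For $\operatorname{rank}X\le k$, Proposition 10 therefore gives
$$\langle Q,\Gamma(X)\rangle\ge\mathbb E[z^TQz]\ge0.$$
By (8), these are the two matrix RIP inequalities.

**Global minima.** We have $\Phi(\operatorname{Diag}x)=\phi(x)$. Now let $\operatorname{rank}X\le r$, and take the $r$-sparse $z$ from Proposition 10. Since $\|\operatorname{diag}X\|_1\le\|X\|_{\rm nuc}$,
$$
\Phi(X)=\tfrac12\langle A^TA,\Gamma(X)\rangle-\langle A^Ty,\operatorname{diag}X\rangle+\tfrac12\|y\|_2^2+\lambda\|X\|_{\rm nuc}\ \ge\ \mathbb E\phi(z).
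$$
The optimal values therefore agree. If $X$ is optimal, then so is every value of $z$, and $\operatorname{diag}X=\mathbb Ez$.

**Critical points.** Changing the sign of $a_i$ and of row $i$ of $X$ leaves the loss unchanged. We may thus assume that $x\ge0$, with support $\{1,\dots,r\}$. Put $g=A^T(Ax-y)$. The gradient in $(L,R)$ vanishes exactly when $g_i=-\lambda$ for $i\le r$, which is optimality on the support.

At such a point, the Hessian in direction $(\dot L,\dot R)$ is
$$
\|\mathcal A(\dot LR^T+L\dot R^T)\|_2^2+2\langle\operatorname{Diag}g,\dot L\dot R^T\rangle+\lambda\big(\|\dot L\|_F^2+\|\dot R\|_F^2\big).
$$
By (4), the first $r$ rows of $(\dot L,\dot R)$ decouple from the others. They contribute a sum of squares, because $g_i=-\lambda$. For $i\le r<j$, put $u_\pm=(\dot L_{ji}\pm\dot R_{ji})/2$. This pair of entries contributes
$$
\sum_\pm u_\pm^2\big[x_i\|a_i\mp a_j\|_2^2+2\lambda\pm2g_j\big]=\frac2{x_i}\sum_\pm u_\pm^2\big[\phi(x-x_ie_i\pm x_ie_j)-\phi(x)\big].
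$$
All the variables $u_\pm$ can be chosen independently, and the claim follows. ∎

The swap condition is a version of the coordinatewise optimality studied by Beck and Eldar [12].

## V. Lower bounds by counterexamples

Let $1/2\le\delta\le\delta_{\rm sharp}$, so that $\rho\le1$ and $q:=3\ell\ge s$. We work in dimension $d=s+q$. Call the first $s$ coordinates the head and the others the tail. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto the zero-sum vectors supported in the head and in the tail, respectively. Define
$$
G:=pp^T+\mu\Pi_1+\tfrac32\Pi_2,\qquad\mu:=1-\delta^2+\frac s\ell\Big(\frac12-\delta^2\Big),\tag{10}
$$
where $p$ equals $p_{\rm h}:=\sqrt{(1-\delta^2)/s}$ on the head and $p_{\rm t}:=\delta/\sqrt\ell=\rho p_{\rm h}$ on the tail.

**Lemma 11 (RIP).** *The matrix $G$ is positive semidefinite, and $G^{1/2}\in{\rm rip}(\delta,k)$. Its kernel is spanned by the vector $v_0$ that equals $-\rho/s$ on the head and $1/q$ on the tail.*

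*Proof.* Since $0<s/\ell\le(1-\delta^2)/\delta^2$, the number $\mu$ lies between $1-\delta^2$ and $(1-\delta^2)/(2\delta^2)$. Both belong to $[1-\delta,1+\delta]$, because $1-\delta\le2\delta^2\le1+\delta$. So does $3/2$. In particular $G\succeq0$, and its kernel consists of the blockwise constant vectors orthogonal to $p$.

Consider a principal submatrix $G_K$ with $s-i$ head indices and $\ell+i$ tail indices. Zero-sum vectors within either block are eigenvectors, with eigenvalue $\mu$ or $3/2$. Put $g=i/(2\ell)$ and $\pi=(\ell+i)p_{\rm t}^2=\delta^2(1+2g)$. On the two normalized block indicators, $G_K-I$ acts as
$$
\begin{pmatrix}g-\pi&\gamma\\ \gamma&\pi-g\end{pmatrix},\qquad\gamma^2=\pi(s-i)p_{\rm h}^2 .
$$
If $i=s$, then $\gamma=0$ and only the second diagonal entry is present. Since $p_{\rm t}\le p_{\rm h}$, we have $(s-i)p_{\rm h}^2\le1-\delta^2-ip_{\rm t}^2=1-\pi$. The squared eigenvalues of the displayed matrix are thus at most
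$$
(\pi-g)^2+\pi(1-\pi)=\delta^2-(4\delta^2-1)g^2\le\delta^2.\qquad∎
$$

We will choose the error matrix first and then find a ground truth that produces it.

**Lemma 12 (Optimality).** *Let $E$ be symmetric with at most $s$ negative eigenvalues. Suppose that $W\in\mathbb R^{d\times s}$ satisfies*
$$
\|W\|_{\rm op}\le1,\qquad W^TEW\prec0,\qquad\mathcal A^*\mathcal A(E)=WW^T-I .
$$
*Then $X_\star:=-EW(W^TEW)^{-1}W^TE$ is positive semidefinite of rank $s$. For $b=\mathcal A(X_\star)$ and $\lambda=1$, the matrix $X=X_\star+E$ minimizes $\Phi$ over all matrices. Every minimizer $X'$ satisfies $\mathcal A(X')=\mathcal A(X)$ and $X'W=0$.*

*Proof.* The claim about $X_\star$ follows from $W^TEW\prec0$, and $XW=0$ by substitution. We have $\mathbb R^d=\operatorname{range}W\oplus\ker(W^TE)$. For $v\in\ker(W^TE)$, we have $v^TXv=v^TEv$. This is nonnegative, since otherwise $E$ would be negative definite on a space of dimension $s+1$. Hence $X\succeq0$.

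The matrix $Z:=\mathcal A^*(b-\mathcal A(X))=I-WW^T$ satisfies $0\preceq Z\preceq I$ and $\langle Z,X\rangle=\operatorname{tr}X=\|X\|_{\rm nuc}$. It is therefore a subgradient of the nuclear norm at $X$, and $X$ is optimal.

Any minimizer $X'$ has the same fit, so $\langle Z,X'\rangle=\|X'\|_{\rm nuc}$. This forces $\|Zv\|_2=1$ for each right singular vector $v$ of $X'$ with a nonzero singular value. Thus $W^Tv=0$ for all such $v$, and $X'W=0$. ∎

**Theorem 13.** *Let $1/2\le\delta<\delta_{\rm sharp}$, and suppose that $200(1-\rho)<1-\delta^2$. Let $\mathcal A$ be the lift of $G^{1/2}$. Then $\mathcal A\in{\rm RIP}(\delta,k)$, and there is $X_\star\succeq0$ of rank $r_\star$ for which the noiseless convex LASSO with $\lambda=1$ has a unique solution $X$ satisfying*
$$\|X-X_\star\|_F\ge\frac{\sqrt{r_\star}}{200(1-\rho)} .$$

*Proof.* RIP follows from Lemma 11 and Theorem 5. We construct $W$ and $E$ satisfying Lemma 12.

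**Parameters.** Set
$$
\beta=\frac1{1-\delta^2},\quad\omega=\frac sq,\quad\alpha=1-\frac{1-\omega/8}\rho,\quad\mathsf T=\frac1{200(1-\rho)},\quad\mathsf H=\rho\mathsf T+\beta(1-\alpha).
$$
Then $\beta\ge4/3$, $\omega\le1$, and $\alpha\le\omega/8\le1/8$. Also $\beta=1+\rho^2\ell/s$, so $\beta\omega\ge\rho^2/3$. The hypothesis gives $\beta(1-\rho)<1/200$, and hence $\rho>0.995$ and $\mathsf T>1$. Consequently,
$$
\alpha\beta=\frac1\rho\Big[\frac{\beta\omega}8-\beta(1-\rho)\Big]\ge\frac{\rho^2}{24}-\frac1{200}>\frac1{30}.\tag{11}
$$
For a head index $i$ and a tail index $j$, the number $\nu:=\frac12(e_i-e_j)^TG(e_i-e_j)$ does not depend on $i$ or $j$. The last term of (10) gives $\nu\ge\frac34(1-1/q)\ge\frac12$.

**Construction.** Let $W$ have columns $w_i=\sqrt\alpha\,e_i+\sqrt{1/8}\,e_{s+i}$ for $1\le i\le s$, and put $Y=WW^T$. The columns have disjoint supports, so $\|W\|_{\rm op}^2=\alpha+1/8<1$. For $i\le s<j$, define
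$$
E_{ii}=-\mathsf H,\qquad E_{jj}=\omega\mathsf T+\tfrac23\big(Y_{jj}-\tfrac\omega8\big),\qquad E_{i,s+i}=E_{s+i,i}=\frac{\sqrt{\alpha/8}}\nu .
$$
All other entries of $E$ are zero. The tail block of $E$ is diagonal and positive, so $E$ has at most $s$ negative eigenvalues.

**The residual equation.** By (4), $\mathcal A^*\mathcal A$ applies $G$ to the diagonal of a symmetric matrix and multiplies its head–tail entries by $\nu$. Hence the off-diagonal entries of $\mathcal A^*\mathcal A(E)$ are those of $Y$.

Let $h=\operatorname{diag}E$. The average of $Y_{jj}$ over the tail is $\omega/8$, so
$$
p^Th=sp_{\rm h}(\rho\mathsf T-\mathsf H)=-\frac{1-\alpha}{p_{\rm h}}.
$$
Thus $pp^Th$ equals $\alpha-1$ on the head and $-\rho(1-\alpha)=\omega/8-1$ on the tail. Moreover, $\Pi_1h=0$, and $\frac32\Pi_2h$ has tail entries $Y_{jj}-\omega/8$. Adding these gives $Gh=\operatorname{diag}Y-\mathbf 1$. Therefore $\mathcal A^*\mathcal A(E)=Y-I$.

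**Negativity.** The matrix $W^TEW$ is diagonal. Using $\omega/8-\alpha\rho=1-\rho$, its diagonal entries are
$$
\begin{aligned}
w_i^TEw_i&=(1-\rho)\mathsf T-\alpha\beta(1-\alpha)+\frac{1-\omega}{96}+\frac\alpha{4\nu}\\
&\le\frac1{200}-\frac78\alpha\beta+\frac1{96}+\frac38\alpha\beta\ <\ \frac1{200}+\frac1{96}-\frac1{60}\ <\ 0,
\end{aligned}
$$
where we used (11). Lemma 12 now provides $X_\star$ and a minimizer $X=X_\star+E$. Since $\beta(1-\alpha)\ge1/200=(1-\rho)\mathsf T$, we have $\mathsf H\ge\mathsf T$. Hence $\|E\|_F\ge\sqrt s\,\mathsf T$, as claimed.

**Uniqueness.** RIP of order two makes every weight in (4) positive. The kernel of $\mathcal A$ is therefore spanned by $\operatorname{Diag}v_0$. Since $(\operatorname{Diag}v_0)W\ne0$, Lemma 12 excludes any other minimizer. ∎

*Proof of Theorem 2.* Theorems 8 and 9 give the value of $C_{\rm vec}$ and the upper bound on $C_{\rm mat}$. If $200(1-\rho)<1-\delta^2$, then Theorem 13 gives the lower bound, because $d<3k\le r$ makes the rank constraint inactive. Otherwise,
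$$
C_{\rm mat}\ge C_{\rm vec}\ge\frac1{1-\delta^2}\ge\frac1{200(1-\rho)}.\qquad∎
$$

*Proof of Theorem 6.* Construct $G$ with RIP constant $\delta_{\rm sharp}$, so that $p=\mathbf 1/\sqrt k$. Let $u$ and $v$ be the uniform probability vectors on the head and on the tail. Then $Gu=Gv=\mathbf 1/k$.

If $\delta=\delta_{\rm sharp}$, put $\theta=1$. Otherwise choose $0<\theta<1$ with $\theta^2(1-\delta_{\rm sharp})\ge1-\delta$. Let $D$ multiply the head coordinates by $\theta$. Then $A=G^{1/2}D\in{\rm rip}(\delta,k)$, and $x_\star=u/\theta$ satisfies $y=Ax_\star=Av$. For $\hat x=(1-k\lambda)_+v$, we have
$$
A^T(y-A\hat x)=\min\{\lambda,1/k\}\,D\mathbf 1 .
$$
Hence $\hat x$ solves the convex vector LASSO. It has at most $q$ nonzero entries, so for $r\ge q$ every solution of (2) also solves the convex problem.

The vector $\hat x$ vanishes on the head, which is the support of $x_\star$. Its error is therefore at least $\|x_\star\|_2$. If $\theta<1$, the residual correlations on the head are strictly below $\lambda$, so every solution vanishes there.

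Finally, lift $A$ and take $X_\star=\operatorname{Diag}x_\star$. By Theorem 5, $\operatorname{Diag}\hat x$ solves (1). When $\theta<1$, the same theorem shows that the diagonal of every solution vanishes on the head. ∎

## VI. Proof of Proposition 10

The sparse-polytope lemma of Cai and Zhang [2] writes a vector as an average of sparse vectors with controlled norms. Here we must control the whole second-moment matrix. We do so by making $X$ diagonal one index at a time, while tracking its principal $2\times2$ minors.

The main steps adapt two known ideas. Case 2 below is the weight-shifting step of Motzkin and Straus [13], randomized as in pivotal sampling [14]. For an orthogonal projector, Case 3 is the rule for conditioning a determinantal measure on one coordinate [15].

### A. Reduction to symmetric matrices

For a diagonal sign matrix $D$, equation (9) gives $\Gamma(DX)=D\Gamma(X)D$. Also $D\mathcal DD=\mathcal D$. We may therefore assume that $\operatorname{diag}X\ge0$.

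Let $S=(X+X^T)/2$. It has the same diagonal as $X$, and $\Gamma(X)-\Gamma(S)\in\mathcal D$. Its quadratic form vanishes on $\ker X$, which has codimension at most $k$. Hence $S$ has at most $k$ positive eigenvalues.

Call a symmetric matrix *admissible* if it has a nonnegative diagonal and at most $k$ positive eigenvalues. With $M_{ij}(S):=S_{ii}S_{jj}-S_{ij}^2$, equation (9) gives
$$
\Gamma(S)=(\operatorname{tr}S)\operatorname{Diag}(\operatorname{diag}S)-\sum_{i<j}M_{ij}(S)(e_i-e_j)(e_i-e_j)^T.\tag{12}
$$

### B. Decoupling one index

Call an index $i$ *coupled* if $S_{ij}\ne0$ for some $j\ne i$.

**Lemma 14.** *Let $S$ be admissible and not diagonal. There is a random admissible matrix $S'$ with at most two values, each having the same trace as $S$ and fewer coupled indices, such that*
$$
\mathbb E\operatorname{diag}S'=\operatorname{diag}S,\qquad\mathbb EM_{ij}(S')\ge M_{ij}(S)\quad\text{for all }i\ne j.
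$$

*Proof.* We use the first of the following cases that applies.

**Case 1: a coupled index $i$ has $S_{ii}=0$.** Set row and column $i$ to zero. This cannot increase the number of positive eigenvalues, and it preserves the diagonal. Each $M_{ij}$ rises from $-S_{ij}^2$ to zero. The other minors are unchanged.

**Case 2: some $M_{ij}(S)<0$.** Both indices are coupled, so $S_{ii},S_{jj}>0$. Put $\kappa=S_{ii}/(S_{ii}+S_{jj})$, and draw
$$
(c_i,c_j)=\begin{cases}(1/\kappa,\ 0)&\text{with probability }\kappa,\\ (0,\ 1/(1-\kappa))&\text{with probability }1-\kappa.\end{cases}
$$
Set all other $c_l=1$, and let $S'_{ln}=\sqrt{c_lc_n}\,S_{ln}$. Then $S'$ is admissible, has the same trace, and has fewer coupled indices.

We have $\mathbb Ec_l=1$ and $M_{ln}(S')=c_lc_nM_{ln}(S)$. Thus the diagonal and all minors other than $M_{ij}$ are preserved in expectation. The remaining minor rises to zero.

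**Case 3: all $M_{ij}(S)\ge0$.** Choose a coupled index $i$, for which $S_{ii}>0$. Put
$$w=Se_i/\sqrt{S_{ii}},\qquad Z=S-ww^T.$$
The matrix $Z$ is the Schur complement of $S_{ii}$, padded with a zero row and column. It has at most $k-1$ positive eigenvalues, and $Z_{jj}=M_{ij}(S)/S_{ii}\ge0$ for $j\ne i$.

Split $w=w'+w''$, where $w'=w_ie_i$. Both parts are nonzero. Put $\kappa=\|w'\|_2^2/\|w\|_2^2$, and define
$$
S'=Z+vv^T,\qquad v=\begin{cases}w'/\sqrt\kappa&\text{with probability }\kappa,\\ w''/\sqrt{1-\kappa}&\text{with probability }1-\kappa.\end{cases}
$$
Then $S'$ is admissible. It has the same trace as $S$, because $\|v\|_2=\|w\|_2$. Index $i$ is no longer coupled. Every previously uncoupled index $j$ has $w_j=0$ and remains uncoupled.

Since $\mathbb Ev_l^2=w_l^2$, the diagonal is preserved in expectation. For $l\ne n$,
$$
M_{ln}(Z+vv^T)=M_{ln}(Z)+Z_{ll}v_n^2+Z_{nn}v_l^2-2Z_{ln}v_lv_n .
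$$
We have $\mathbb E[v_lv_n]=w_lw_n$ unless $i\in\{l,n\}$, and in that case $Z_{ln}=0$. Hence $\mathbb EM_{ln}(S')=M_{ln}(Z+ww^T)=M_{ln}(S)$. ∎

*Proof of Proposition 10.* By (12), each application of Lemma 14 satisfies $\Gamma(S)-\mathbb E\Gamma(S')\in\mathcal D$. After at most $d$ applications we reach a random admissible diagonal matrix $\operatorname{Diag}z$.

Admissibility gives $z\ge0$ and $\|z\|_0\le k$. The trace is preserved, so $\|z\|_1=\|\operatorname{diag}X\|_1$. The expected diagonal is preserved, so $\mathbb Ez=\operatorname{diag}X$. Finally, $\Gamma(\operatorname{Diag}z)=zz^T$, and summing the expected decrements gives $\Gamma(X)-\mathbb E[zz^T]\in\mathcal D$. ∎

## VII. Conclusion

Every sparsity-restricted LASSO is realized by a rank-restricted LASSO with the same RIP constants. For $t>4/3$, both problems fail at exactly $\delta_{\rm sharp}$, at every finite rank, but they approach that failure differently. The convex vector LASSO keeps a bounded error constant until the threshold is reached. The matrix LASSO keeps a bounded prediction error, while its Frobenius error grows like $(\delta_{\rm sharp}-\delta)^{-1}$. Unlike the recovery conditions of [7], error bounds for the LASSO solution itself therefore do not pass from vectors to matrices, even up to a constant factor.
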